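\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{dichotomy}{Dichotomy Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Rm}{\mathbb{R}}
\newcommand{\rules}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\expect}{\mathbb{E}}
\DeclareMathOperator{\xe}{XE}
\DeclareMathOperator{\nash}{NE}
\DeclareMathOperator{\id}{Id}

\title{\LARGE\bf A complexity dichotomy for refinements of exchangeable equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
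Stein, Parrilo, and Ozdaglar tried to reach Nash's Theorem by convexity, through a hierarchy of exchangeable equilibria in which each player sees several recommendations. Their argument is correct at the first order and has a gap above it. We determine which parts of the hierarchy are tractable. A \emph{rule} is a nonnegative combination of incentive constraints of one order, imposed under every labeling of the strategies. It may also let a player discard a recommendation and follow a fresh one. We classify all finite sets of rules that include the correlated equilibrium constraint.

Suppose all the rules satisfy a gross substitutes condition, or all satisfy a diagonal dominance condition. Then equilibria of symmetric games exist by the Minimax Theorem, the contraction principle, and the intermediate value theorem, and $\epsilon$-equilibria can be computed in time polynomial in the size of the game and $1/\epsilon$. In every other case, computing an $\epsilon$-equilibrium as an explicit mixture of i.i.d.\ profiles is PPAD-complete. This holds for inverse polynomial $\epsilon$ and symmetric games with $m+2$ players, where $m$ is the highest order used. Unless $\mathrm{PPAD}=\mathrm{FP}$, there are thus exactly two maximal tractable classes of rules, and no strongest one.
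\end{abstract}

\section{Introduction}
Correlated equilibria can be shown to exist by linear programming duality \cite{hs,nm}, and the proof can be turned into an efficient algorithm \cite{pr}. Finding a Nash equilibrium is PPAD-complete. Somewhere between the two notions the methods of convexity stop being effective, and one would like to know where.

Stein, Parrilo, and Ozdaglar \cite{spo} built a ladder from one notion to the other. In a symmetric game, a mediator secretly picks a mixed strategy $x$ and gives every player $m$ independent samples from it, to be played in $m$ copies of the game. If obedience is optimal, the law of $x$ is an \emph{order $m$ exchangeable equilibrium}. The sets of these satisfy
\[
\Delta(\nash)=\bigcap_{m\geq1}\xe^m\subseteq\cdots\subseteq\xe^3\subseteq\xe^2\subseteq\xe^1,
\]
where $\nash$ is the set of symmetric Nash equilibria. The plan of \cite{spo} was to prove each $\xe^m$ nonempty by the Minimax Theorem and to compute a point of it in polynomial time. This succeeds for $m=1$. For larger $m$, Hart and Shmaya found an error, which is described in the erratum to that paper.

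We ask how much of the plan can be saved. The set $\xe^m$ is cut out by one inequality for each way of replacing a list of $m$ recommendations by another list. For instance, $a\to b$ is the usual deviation from $a$ to $b$. The deviation $aa\to ab$ leaves $a$ only when it is recommended twice, and $ab\to bb$ copies one recommendation onto the other. We also allow a player to discard a recommendation and follow a fresh one unseen, written $a\to *$. The corresponding inequality follows from those of the next order. A \emph{rule} is any nonnegative combination of such deviations of one order, with the letters ranging over distinct strategies. Each finite set of rules containing $a\to b$ defines a convex solution concept between Nash and exchangeable equilibrium.

Our main result classifies all of these concepts. Each rule has a polynomial vector field, its \emph{drift}, which records the probability it moves between the named strategies. Call the rule \emph{substitutive} if its drift conserves mass and satisfies gross substitutes. Call it \emph{self-limiting} if its drift is diagonally dominant in logarithmic coordinates. If all the rules are substitutive, or all are self-limiting, the plan of \cite{spo} can be carried out, whatever the orders of the rules. There is an existence proof without Brouwer's theorem, a fully polynomial approximation scheme, and a no-regret learning algorithm (Section~\ref{sec:easy}). Otherwise, computing an approximate equilibrium as an explicit mixture is PPAD-complete (Section~\ref{sec:hard}). The hard instances are symmetric games with $m+2$ players, where $m$ is the highest order of a rule.

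For a single deviation the criteria are combinatorial. It is substitutive when it is triggered by identical recommendations and draws no fresh ones. It is self-limiting when it has order one, or when it only redraws a strategy that forms a strict majority of the list. Thus adding $aab\to *ab$ to the usual constraint is harmless, while adding $ab\to *b$ makes the problem as hard as finding a Nash equilibrium. Each of $aa\to ab$ and $a\to *$ is harmless alone, and the two together are hard.

There is a substantial literature on the strongest equilibrium notion that can be computed efficiently. Hazan and Kale \cite{hk} and Gordon, Greenwald, and Marks \cite{ggm} tied regret minimization against a class of deviations to computing their fixed points. We use this connection in both directions. Linear deviations are tractable on general convex sets \cite{dffps}. So are low degree polynomial deviations of a player's realized strategy in extensive-form games \cite{zafs}, while unrestricted deviations are PPAD-hard in concave games under a polynomial bound on the support \cite{adfgsz}. The work closest to ours concerns expected variational inequalities \cite{evi}, of which our equilibria are instances. It gives an algorithm for linear deviations, which covers the rule $a\to b$, and shows that some quadratic deviations are PPAD-hard. Those two results leave open which nonlinear classes are tractable. For rules, the answer turns out not to be governed by the degree.

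The form of our theorem is modeled on Schaefer's dichotomy for constraint satisfaction \cite{schaefer}. Its hardness half is close in spirit to the theorem of Chen, Paparas, and Yannakakis \cite{cpy} that any non-monotone market, combined with linear utilities, leads to PPAD-hardness. We borrow their idea of amplifying a small local violation along a chain of gadgets. Two further difficulties arise here. A mass-conserving rule cannot copy a signal, and a monotone rule cannot negate one. We overcome the first with the law of large numbers and the second with the constraint that probabilities sum to one.

Section~\ref{sec:background} fixes notation and states the results we cite. Section~\ref{sec:rules} defines rules and states the Dichotomy Theorem. Its two halves are proved in Sections~\ref{sec:easy} and~\ref{sec:hard}. Section~\ref{sec:conclusion} lists what remains open.

\section{Background}
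\label{sec:background}
We first recall exchangeable equilibria, specialized to symmetric games. We then state the results from complexity theory and dynamics that the hardness proof needs. Nothing in this section is new.

\subsection{Symmetric games and exchangeable equilibria}
In a \textbf{symmetric game} each of $n$ players chooses from $C=\{1,\ldots,k\}$, where $k\geq2$. A player's utility lies in $[0,1]$ and is a common function of his own strategy and the multiset of the other strategies. For computational purposes the game is a table of rational utilities. Write $\Delta$ for the simplex of mixed strategies, $e_a$ for its vertices, and $\one$ for the all-ones vector. Let $u_a(x)$ be the expected utility of $a$ when the opponents play $x\in\Delta$ independently. Then $x$ is a \textbf{symmetric $\epsilon$-Nash equilibrium} if $\max_a u_a(x)-x\cdot u(x)\leq\epsilon$.

\begin{definition}[\cite{spo}]
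A probability measure $\mu$ on $\Delta$ is an \textbf{order $m$ exchangeable equilibrium} if for all $s,t\in C^m$,
\begin{equation}
\label{eq:incentive}
\expect_{x\sim\mu}\Big[x_{s_1}\cdots x_{s_m}\sum_{j=1}^m\big(u_{t_j}(x)-u_{s_j}(x)\big)\Big]\leq0.
\end{equation}
\end{definition}

These inequalities say that the mixture of i.i.d.\ recommendations given by $\mu$ is a correlated equilibrium of the game in which the same players play $m$ copies at once. In \cite{spo} the name refers to that mixture. We apply it to $\mu$, which is the object that the minimax method produces. See \cite{sop} for interpretations of the case $m=1$.

\subsection{Cited results}
An instance of \textsc{Pure-Circuit} is a finite set of nodes, each of which is the output of exactly one gate. A gate involves three distinct nodes. A solution assigns $0$, $1$, or $\bot$ to every node, subject to the following conditions.
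\begin{itemize}
\item A \textsc{nor} gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
\item A \textsc{purify} gate has one input and two outputs. Some output lies in $\{0,1\}$, and if the input lies in $\{0,1\}$ then both outputs equal it.
\end{itemize}

\begin{theorem}[\cite{dfhm}]
\label{thm:pure}
\textsc{Pure-Circuit} is PPAD-complete.
\end{theorem}

Trees of \textsc{purify} gates copy the values $0$ and $1$, so we may assume that each node is an input of at most one gate. We also use the fact that finding a symmetric $\epsilon$-Nash equilibrium of a symmetric game is in PPAD \cite{tzosc}.

\begin{theorem}[Koenigs, see {\cite[\S8]{milnor}}]
\label{thm:koenigs}
Let $f$ be real analytic near $1$, with $f(1)=1$ and $f'(1)=\Lambda>1$. There is a real analytic function $P$ near $0$ with $P(0)=P'(0)=1$ and $P(\Lambda t)=f(P(t))$.
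\end{theorem}

\section{Equilibria defined by rules}
\label{sec:rules}
We now define the solution concepts to be classified and state the classification.

\subsection{Rules}
\begin{definition}
A \textbf{pattern of order $m$} on the labels $1,\ldots,r$ is a pair $s\to t$ with $s\in\{1,\ldots,r\}^m$ and $t\in\{1,\ldots,r,*\}^m$. A \textbf{rule of order $m$} is a finite formal sum $\sum c_{st}\,(s\to t)$ of such patterns with positive rational coefficients. It \textbf{redraws} if $*$ occurs in it. Its \textbf{drift} is the map $W:\Rm^r\to\Rm^r$ given by
\[
W(y)=\sum c_{st}\,y_{s_1}\cdots y_{s_m}\sum_{j=1}^m(e_{t_j}-e_{s_j}),\qquad\text{where }e_*:=0.
\]
The rule $a\to b$ is called the \textbf{swap}.
\end{definition}

The drift is homogeneous of degree $m$, and every negative term of $W_a$ is divisible by $y_a$. The polynomial $-\one\cdot W$ has nonnegative coefficients, and is zero exactly when the rule does not redraw.

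An \textbf{instance} $i$ of a rule is obtained by assigning distinct strategies to its labels. This turns the drift into a map $W^i:\Rm^k\to\Rm^k$. Put
\[
V^i(x):=W^i(x)-\big(\one\cdot W^i(x)\big)\,x.
\]
For a single pattern, $V^i(x)\cdot u(x)$ is the integrand of \eqref{eq:incentive} with $u_*(x):=x\cdot u(x)$, the utility of following a fresh recommendation.

\begin{definition}
Let $\rules$ be a finite set of rules containing the swap. A probability measure $\mu$ on $\Delta$ is an \textbf{$\epsilon$-equilibrium for $\rules$} if $\expect_\mu[V^i(x)\cdot u(x)]\leq\epsilon$ for every instance $i$ of every rule in $\rules$. It is an \textbf{equilibrium for $\rules$} if this holds with $\epsilon=0$. To \textbf{compute} one is to list finitely many rational points of $\Delta$ with their rational probabilities.
\end{definition}

We regard $\rules$ as fixed, and all constants and polynomial bounds may depend on it. There are polynomially many instances, so bounding their total violation instead would only change $\epsilon$ by a polynomial factor.

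\begin{proposition}
\label{prop:nash}
Let $m$ be the highest order in $\rules$. If $x$ is a symmetric $(\epsilon/K)$-Nash equilibrium, for a suitable constant $K$, then the point mass at $x$ is an $\epsilon$-equilibrium for $\rules$. Every order $m+1$ exchangeable equilibrium is an equilibrium for $\rules$.
\end{proposition}

\begin{proof}
The $j$th term of the integrand in \eqref{eq:incentive} is at most $x_{s_j}(\max_a u_a-u_{s_j})\leq\epsilon/K$, which gives the first claim. For the second, multiply each term by a power of $\one\cdot x=1$, and expand $u_*-u_{s_j}$ as $\sum_b x_b(u_b-u_{s_j})$. This writes it as a sum of integrands of order $m+1$.
\end{proof}

\begin{example}
\label{ex:strict}
Take four players and two strategies, with $u_1(x)=x_1x_2$ and $u_2(x)=3/16$. Let $\mu$ give probabilities $1/8$, $3/4$, $1/8$ to $x_1=0,\frac12,1$. Both swaps have expected gain zero, so $\mu\in\xe^1$. Each of the deviations $11\to12$ and $2\to*$ has expected gain $3/256$. These gains are expectations of quartic polynomials, so they are determined by the joint law of the four players' strategies. Hence each of the rules $aa\to ab$ and $a\to*$ excludes a distribution of play that $\xe^1$ allows.
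\end{example}

\subsection{Two kinds of rules}
\begin{definition}
A rule with drift $W$ is \textbf{substitutive} if it does not redraw and
\begin{equation}
\label{eq:subst}
\partial_bW_a(y)\geq0\qquad\text{for all }a\neq b\text{ and all }y>0.
\end{equation}
It is \textbf{self-limiting} if
\begin{equation}
\label{eq:self}
y_a\,\partial_aW_a(y)+\sum_{b\neq a}y_b\,\abs{\partial_bW_a(y)}\leq W_a(y)\qquad\text{for all }a\text{ and all }y>0.
\end{equation}
\end{definition}

The flow of a substitutive drift is nonexpansive in total variation. The flow of a self-limiting drift is nonexpansive in Thompson's metric $\max_a\abs{\log(y_a/y_a')}$. Rules of order one satisfy both \eqref{eq:subst} and \eqref{eq:self}, so the swap is of both kinds.

\begin{dichotomy}
Let $\rules$ be a finite set of rules containing the swap, and let $m$ be the highest order in $\rules$.
\begin{enumerate}
\item Suppose all rules in $\rules$ are substitutive, or all are self-limiting. Then an $\epsilon$-equilibrium for $\rules$ of any symmetric game can be computed in time polynomial in the size of the game and $1/\epsilon$.
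\item Otherwise, for every fixed $n\geq m+2$, computing an $\epsilon$-equilibrium for $\rules$ of a symmetric $n$-player game is PPAD-complete, even with $1/\epsilon$ given in unary.
\end{enumerate}
\end{dichotomy}

\begin{proposition}
\label{prop:patterns}
Consider a single pattern $s\to t$ of order $m$ with nonzero drift. It is substitutive if and only if it does not redraw and $s_1=\cdots=s_m$. It is self-limiting if and only if $m=1$ or, up to reordering, $t$ is obtained from $s$ by changing to $*$ some copies of a label that fills more than half of $s$.
\end{proposition}

\begin{proof}
Write $W(y)=\nu\prod_a y_a^{\alpha_a}$, where $\nu\neq0$ is a vector and $\alpha_a$ counts the occurrences of $a$ in $s$. Some $\nu_a$ is negative, and every such $a$ occurs in $s$. So \eqref{eq:subst} holds exactly when no second label occurs in $s$. Condition \eqref{eq:self} reads $\alpha_a\nu_a+(m-\alpha_a)\abs{\nu_a}\leq\nu_a$. This means $m=1$ if $\nu_a>0$, and $2\alpha_a>m$ if $\nu_a<0$.
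\end{proof}

\begin{corollary}
Each of the sets $\{a\to b,\ aa\to ab\}$ and $\{a\to b,\ a\to*\}$ admits a fully polynomial approximation scheme. For their union the problem is PPAD-complete in symmetric four-player games.
\end{corollary}

\begin{example}
The erratum to \cite{spo} gives an example, due to Hart, in which the reply required by the minimax argument cannot be a rational function of the weights on the deviations. That example uses only the pattern $aa\to ab$, which is substitutive. So the loss of rationality is not what makes higher orders hard.
\end{example}

\begin{example}
A rule cannot be classified by looking at its patterns separately. The rule
\[
(bbb\to abb)+3\,(abb\to bbb)+3\,(aab\to aaa)+(aaa\to aab)
\]
has drift $W_a=-W_b=(y_b-y_a)^3$ and is substitutive. Its second and third patterns are of neither kind.
\end{example}

\section{The tractable cases}
\label{sec:easy}
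Hart and Schmeidler \cite{hs} answer each mixture of deviations with a strategy that the mixture leaves unchanged. We do the same.

\subsection{Rest points}
\begin{definition}
A \textbf{challenge} is a choice of weights $w_i\geq0$ on the instances of $\rules$. We write $W=\sum_iw_iW^i$ and $V=\sum_iw_iV^i=W-(\one\cdot W)x$. The challenge is \textbf{normalized} if $\sum_iw_i=1$. A \textbf{rest point} is a zero of $V$ in $\Delta$.
\end{definition}

There is a constant $K\geq1$ such that for all normalized challenges and all $x\in[0,1]^k$,
\begin{equation}
\label{eq:K}
\norm{W(x)}_1\leq K,\qquad\abs{\partial_bW_a(x)}\leq K,\qquad W_a(x)\geq-Kx_a.
\end{equation}
Conditions \eqref{eq:subst} and \eqref{eq:self} are preserved by nonnegative combinations, so they pass from rules to challenges. The next two lemmas use standard ideas from the theory of nonexpansive maps \cite{ct,ln}.

\begin{lemma}
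\label{lem:subst}
Suppose all rules are substitutive. Given a normalized challenge, a point $x\in\Delta$ with $\norm{V(x)}_1\leq\epsilon$ can be found in time polynomial in $k$, $1/\epsilon$, and the length of the weights.
\end{lemma}

\begin{proof}
Here $V=W$. The map $x\mapsto x+W(x)/K$ sends $\Delta$ to itself, and its Jacobian is nonnegative with column sums one. So for $0<\delta\leq1/2$ the map
\[
x\mapsto(1-\delta)\big(x+W(x)/K\big)+\delta\one/k
\]
contracts $\ell_1$ distances in $\Delta$ by the factor $1-\delta$. Its fixed point satisfies $\norm{W(x)}_1\leq4K\delta$. Take $\delta=\epsilon/(8K)$ and iterate, rounding to inverse polynomial accuracy at each step.
\end{proof}

\begin{lemma}
\label{lem:self}
The same conclusion holds if all rules are self-limiting.
\end{lemma}

\begin{proof}
Let $0<\delta\leq1/(2k)$ and $Z=[\log\delta,0]^k$. For $z\in Z$ put $x_a=e^{z_a}$ and $F_a(z)=W_a(x)/x_a-\delta z_a$. By \eqref{eq:self} and \eqref{eq:K},
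\[
\frac{\partial F_a}{\partial z_a}+\sum_{b\neq a}\left\lvert\frac{\partial F_a}{\partial z_b}\right\rvert\leq-\delta,
\qquad
\left\lvert\frac{\partial F_a}{\partial z_a}\right\rvert\leq\frac{3K}{\delta},
\qquad
\abs{F_a}\leq\frac K\delta+1.
\]
Let $h=\delta/(3K)$. For $\gamma\in\Rm$, let $T_\gamma(z)$ be the coordinatewise projection of $z+h(F(z)+\gamma\one)$ onto $Z$. This map contracts $\ell_\infty$ distances by the factor $1-h\delta$. Its fixed point $z(\gamma)$ is therefore $(1/\delta)$-Lipschitz in $\gamma$.

For $\gamma=\pm(K/\delta+2)$ the fixed point is the top or bottom corner of $Z$, where $\one\cdot x$ equals $k>1$ or $k\delta<1$. By the intermediate value theorem some $\gamma$ in between gives $x\in\Delta$. Fix it, and note that $x_a<1$ for all $a$.

If $x_a>\delta$ then $F_a+\gamma=0$, so $\abs{W_a+\gamma x_a}=\delta\abs{x_a\log x_a}\leq\delta$. Applied to a coordinate with $x_a\geq1/k$, this gives $\abs\gamma\leq2kK$. If $x_a=\delta$ then $F_a+\gamma\leq0$, so
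\[
0\geq W_a+\gamma x_a\geq-(K+\abs\gamma)\delta\geq-3kK\delta.
\]
Replacing $W$ by $W+\gamma x$ does not change $V$ on $\Delta$. Hence $\norm{V(x)}_1\leq2\norm{W+\gamma x}_1\leq6k^2K\delta$, which is at most $\epsilon/2$ for $\delta=\epsilon/(12k^2K)$.

To compute a nearby point, let $\gamma$ run over a grid of inverse polynomial spacing. For each value, approximate $z(\gamma)$ by iteration, normalize $x$ to a rational point of $\Delta$, and test whether $\norm{V(x)}_1\leq\epsilon$. All Lipschitz constants involved are polynomial, so some test succeeds.
\end{proof}

\subsection{Existence, learning, and computation}
\begin{theorem}
\label{thm:easy}
Suppose all rules in $\rules$ are substitutive, or all are self-limiting.
\begin{enumerate}
\item Every symmetric game has an equilibrium for $\rules$.
\item There is an algorithm which, for $T=O(\epsilon^{-2}\log k)$ rounds, chooses $x^t\in\Delta$ and then observes an arbitrary $u^t\in[0,1]^k$. It runs in time polynomial in $k$ and $1/\epsilon$, and guarantees $\frac1T\sum_tV^i(x^t)\cdot u^t\leq\epsilon$ for every instance $i$.
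\item Part 1 of the Dichotomy Theorem holds.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:subst} and~\ref{lem:self} and compactness, every normalized challenge $w$ has a rest point. At that point the vector $g(x)=(V^i(x)\cdot u(x))_i$ satisfies $w\cdot g(x)=0$. Apply the Minimax Theorem to the simplex of normalized challenges and the compact convex hull of $g(\Delta)$. It yields a point of this hull with no positive coordinate, that is, an equilibrium.

For the second part we follow \cite{hk,ggm}. Choose normalized challenges $w^t$ by multiplicative weights \cite{fs}, giving instance $i$ the gain $g_i^t=V^i(x^t)\cdot u^t\in[-2K,2K]$. With $N$ instances that algorithm guarantees
\[
\max_i\frac1T\sum_tg_i^t\leq\frac1T\sum_tw^t\cdot g^t+O\Big(K\sqrt{(\log N)/T}\Big).
\]
Choose $x^t$ by the lemmas, with accuracy $\epsilon/2$ for the challenge $w^t$. Then $w^t\cdot g^t\leq\epsilon/2$ whatever $u^t$ is. The weights and gains are needed only to inverse polynomial accuracy.

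For the third part, take $u^t=u(x^t)$ and output the uniform distribution on $x^1,\ldots,x^T$.
\end{proof}

The first part also follows from Nash's Theorem and Proposition~\ref{prop:nash}. The interest of the proof above is that it is of the kind sought in \cite{spo}, using neither Brouwer's theorem nor any substitute for it in dimension above one.

\section{The hard cases}
\label{sec:hard}
Throughout this section $\rules$ contains a rule that is not substitutive and a rule, possibly the same one, that is not self-limiting. We select one rule of $\rules$, with drift $U$, according to three cases.
\begin{itemize}
\item[(A)] No rule redraws. Select a rule that violates \eqref{eq:subst}.
\item[(B)] Some rule redraws, and some rule that violates \eqref{eq:self} has $U\leq0$ on the nonnegative orthant. Select the latter.
\item[(C)] Some rule redraws, and (B) fails. Select a rule that violates \eqref{eq:self}. Then $U_a(p)>0$ for some label $a$ and some $p>0$.
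\end{itemize}
In every case the selected rule has order $d\geq2$, and $U\not\equiv0$. All the violations are open conditions, so they occur at positive rational points.

We will build systems of equations from $U$ and swaps, show that these can approximate any continuous function, and then realize them as rest point conditions.

\subsection{Networks}
The basic component is the equation
\begin{equation}
\label{eq:reactor}
y=I+\eta U(y),\qquad y\geq0,
\end{equation}
which we call a \textbf{reactor} with \textbf{inflow} $I$. Since $\one\cdot U\leq0$, every solution has $\norm y_1\leq\norm I_1$.

\begin{lemma}
\label{lem:reactor}
Fix a rational $p>0$. For all small rational $\eta>0$, the vector $q=p-\eta U(p)$ is positive and the following hold.
\begin{enumerate}
\item For $I$ near $q$ the reactor has a unique solution. It is analytic in $I$, and at $I=q$ it equals $p$ and has Jacobian $(\id-\eta DU(p))^{-1}$.
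\item For $I=Jq$ with $0\leq J\leq2$ the reactor has a unique solution $y(J)$, analytic in $J$. Suppose $U_a(p)\neq0$ and let $f(J)=y_a(J)/p_a$. Then $f(1)=1$ and $f''(1)\neq0$. The number $f'(1)-1$ is rational, is $O(\eta)$, and has the sign of $U_a(p)$. If $U_a(p)>0$ then $f(J)/J$ is strictly increasing.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\eta$ so small that $\eta U$ is $\frac12$-Lipschitz in $\ell_1$ on $\Omega=\{y\geq0:\norm y_1\leq3\norm p_1+1\}$. All solutions in question lie in $\Omega$, so they are unique. The implicit function theorem gives the first part.

It also gives, for small $\eta$, a positive analytic solution $\zeta(\tau)$ of $\zeta=q+\tau U(\zeta)$ for $0\leq\tau\leq2^{d-1}\eta$. This has $\zeta(\eta)=p$, $\zeta'=U(p)+O(\eta)$, and $\zeta''=O(1)$. By homogeneity $y(J)=J\zeta(\eta J^{d-1})$. Hence $f(J)/J=\zeta_a(\eta J^{d-1})/p_a$, and
\[
f'(1)=1+\eta(d-1)\frac{U_a(p)}{p_a}+O(\eta^2),\qquad
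f''(1)=\eta\, d(d-1)\frac{U_a(p)}{p_a}+O(\eta^2).
\]
Rationality of $f'(1)$ follows from the first part.
\end{proof}

In case (C) the drift may be monotone, and we need another source of negation. Fix $p$, $a$, $\eta$, $q$, and $f$ as in Lemma~\ref{lem:reactor} with $U_a(p)>0$, and put $\Lambda=f'(1)>1$. The function $f$ is increasing, and $f(J)<J$ for $0<J<1$. We write $f^j$ for its $j$th iterate.

\begin{lemma}
\label{lem:inverter}
In case (C) there are a rational $c\in(0,1)$, a constant $K_1$, and a continuous function $G:[0,\infty)\to[0,\frac32]$ with the following properties.
\begin{enumerate}
\item $G$ is analytic near $1$, with $G(1)=1$ and $G'(1)=-c$.
\item For $z\in[0,\Lambda^L]$ put $s_0=1+c\Lambda^{-L}(1-z)\geq0$. Then $f^j(s_0)\leq\frac32$ for $j\leq L$, and $f^L(s_0)-G(z)\to0$ uniformly in $z$ as $L\to\infty$.
\item Let $\lambda\geq0$ and $K_1^L\delta\leq\frac14$. Starting from such an $s_0$, suppose that nonnegative vectors $y^1,\ldots,y^L$ satisfy
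\begin{equation}
\label{eq:chain}
(1+\lambda)y^j=s_{j-1}q+\eta U(y^j),\qquad\text{where }s_j:=y^j_a/p_a,
\end{equation}
up to an error $\delta$ in each coordinate. Then $s_j\leq f^j(s_0)+K_1^j\delta$ for all $j$. If $\lambda=0$ then also $s_j\geq f^j(s_0)-K_1^j\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be given by Theorem~\ref{thm:koenigs}. For small $c$, for $\abs t\leq c$, and for $j\leq L$,
\[
f^j(1+\Lambda^{-L}t)=P\big(\Lambda^jP^{-1}(1+\Lambda^{-L}t)\big)\leq\tfrac32.
\]
For $j=L$ this tends to $P(t)$. Since $f$ maps $[0,1]$ to itself, the functional equation extends $P$ continuously to all $t<0$, and the convergence extends with it. Iterates of $f$ starting below $1$ tend to $0$, so $P(t)\to0$ as $t\to-\infty$. Set $G(z)=P(c(1-z))$. The functions $z\mapsto f^L(s_0)$ are nonnegative and decreasing, and they converge pointwise to a continuous function vanishing at infinity. The convergence is therefore uniform. This proves the first two parts.

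For the third, suppose $s_{j-1}\leq2$, and define $\sigma\geq1$ by $\sigma^{d-1}=1+\lambda$. By homogeneity, $\sigma\,y(s_{j-1}/\sigma^d)$ solves \eqref{eq:chain} exactly. Take $K_1$ at least the number $r$ of labels. Then this vector and $y^j$ both lie in $\Omega$, so their $\ell_1$ distance is at most $2r\delta$. Hence $s_j$ is within $O(\delta)$ of $\sigma f(s_{j-1}/\sigma^d)$. Because $f(J)/J$ is increasing, that number is at most $f(s_{j-1})$, with equality if $\lambda=0$. As $f$ is increasing and Lipschitz on $[0,2]$, the claim follows by induction for $K_1$ large.
\end{proof}

\begin{definition}
A \textbf{network} has an input $J\geq0$ and a finite sequence of blocks of nonnegative variables. Each block is one of the following:
\begin{itemize}
\item a single variable with the equation $y=I$;
\item a reactor \eqref{eq:reactor}, with its own rational $\eta>0$;
\item in case (C) only, an \textbf{inverter} $y=G(y')$, where $y'$ is an earlier variable.
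\end{itemize}
Each coordinate of each inflow $I$ is an affine function of $J$ and earlier variables, with nonnegative rational coefficients. The last block is a single variable, the \textbf{output}. In case (A) we require that the coefficients of any one variable, or of $J$, sum to at most $1$ over all inflows.

A \textbf{$\delta$-solution} satisfies every equation up to an error $\delta$, and a \textbf{solution} is a $0$-solution. A \textbf{subsolution} has $y\leq2$ at each inverter, and at every other equation its left side is at most its right side plus $1$.
\end{definition}

Every $\frac12$-solution is a subsolution. Summing over one block at a time shows that in a subsolution all variables are at most $B(1+J)$, where $B$ depends only on the network. In case (A), summing all the inequalities at once shows that the output is at most $B+J$.

\subsection{Modules}
\begin{definition}
A \textbf{module} with \textbf{response} $g$ is a network such that, for all $s$ near $0$, every solution with input $1+s$ has output $1+g(s)$. Here $g$ is analytic, $g(0)=0$, and the \textbf{gain} $g'(0)$ is rational. The module is \textbf{curved} if $g''(0)\neq0$. It is \textbf{tame} if, for some $B$, every subsolution has output at most $B+J/2$.
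\end{definition}

Modules can be composed. For rational $\kappa\in[0,1]$, the \textbf{attenuator} $y=1-\kappa+\kappa J$ has response $\kappa s$.

\begin{lemma}
\label{lem:modules}
In each of the three cases there are a curved module, a module of every rational gain, and a tame module of gain $2$.
\end{lemma}

\begin{proof}
For the second claim it is enough to find one module of gain greater than $1$ and one of negative gain, because we can compose these with each other and with attenuators.

\emph{Case (A).} In the networks below each variable is an analytic function of the input near $J=1$. Call its value there its \emph{level} and its derivative its \emph{slope}.

Choose a rational $p>0$ with $\norm p_1=1$ and $U_a(p)\neq0$, and use the reactor of Lemma~\ref{lem:reactor}(2). It is allowed because $\norm q_1=1$. The output $y_a+1-p_a$ gives a curved module. The same reactor splits $J$ into the two parts $y_a$ and $\sum_{b\neq a}y_b=J-y_a$. The first has level $\pi=p_a$ and slope $\pi'=p_af'(1)$. For small $\eta$ these are distinct numbers in $(0,1)$.

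By homogeneity, replacing $\eta$ with $\eta\ell^{1-d}$ lets us split any variable of rational level $\ell>0$ in the same proportions. Split repeatedly, along a binary tree of depth $N$. The leaves are indexed by binary words. They share the level according to $N$ tosses of a coin with bias $\pi$, and they share the slope according to $N$ tosses of a coin with bias $\pi'$. Add up the leaves whose empirical frequency is closer to $\pi'$ than to $\pi$. By the law of large numbers, for large $N$ this sum has an arbitrarily small fraction of the level and all but an arbitrarily small fraction of the slope. We call this operation \emph{concentration}.

Now choose a new rational $p>0$ with $\norm p_1=1$ and $\partial_bU_a(p)<0$, where $a\neq b$. Take a reactor whose inflow is $q_bJ$ in coordinate $b$ and the constant $q_{b'}$ in each other coordinate $b'$. By Lemma~\ref{lem:reactor}(1), the slope of $y_a$ is
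\[
-\kappa:=\eta\, q_b\,\partial_bU_a(p)+O(\eta^2)<0.
\]
So $y_a+1-p_a$ is the output of a module of negative gain. Since $\one\cdot U=0$, the variable $(1-q_b)J+\sum_{b'\neq a}y_{b'}$ has slope $1+\kappa$. Concentrate it until its level is below $1$ while its slope still exceeds $1$, then add a constant to restore level $1$. This gives a gain greater than $1$.

Finally, the attenuator of gain $\frac12$ followed by any module of gain $4$ is tame, by the bound $B+J$ on outputs.

\emph{Case (B).} Coefficients are now unrestricted, so variables can be copied and rescaled. Lemma~\ref{lem:reactor}(2) gives a curved module. Let \eqref{eq:self} fail at the label $a$ and the rational point $p$. A reactor with inflows $q_b(1+s_b)$ has $y_a/p_a=1+\sum_bE_bs_b$ to first order, where
\[
E_a=1+\frac{\eta}{p_a}\big(p_a\partial_aU_a(p)-U_a(p)\big)+O(\eta^2),\qquad
E_b=\frac{\eta}{p_a}\,p_b\partial_bU_a(p)+O(\eta^2)\quad(b\neq a).
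\]
Let $E^+$ be the sum of the positive $E_b$, and $-E^-$ the sum of the negative ones. The failure of \eqref{eq:self} gives $E^++E^->1$ for small $\eta$.

Given variables $1+s$ and $1+s'$, set $s_b=s$ when $E_b\geq0$ and $s_b=s'$ otherwise. Use a second reactor with the roles of $s$ and $s'$ exchanged. To first order the pair acts by
\[
(s,s')\mapsto(E^+s-E^-s',\ E^+s'-E^-s).
\]
Start from $(s,0)$ and repeat $N$ times. The first coordinate has gain $\frac12(E^++E^-)^N+\frac12(E^+-E^-)^N$, which exceeds $1$ for large even $N$.

Some $\partial_bU_a(p)$ with $b\neq a$ is negative. Otherwise Euler's identity would make the left side of \eqref{eq:self} equal to $dU_a(p)\leq U_a(p)$. Use the inflow $q_bJ$ in that coordinate and constants in the others, and output $y_a/p_a$. This module has negative gain. Its output is bounded over all subsolutions, because $U_a\leq0$ forces $y_a\leq q_a+1$. Preceding it by a module of suitable gain gives a tame module of gain $2$.

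\emph{Case (C).} The reactor defining $f$ gives a curved module of gain $\Lambda>1$. An inverter has gain $-c$ and bounded output, and we finish as in case (B).
\end{proof}

Modules are controlled only near the input $1$. The next lemma extends the control to a whole interval, and tameness keeps the signals inside that interval.

\begin{lemma}
\label{lem:universal}
There are constants $R\geq1$ and $\rho>0$, with $\rho$ rational, such that for every continuous $\psi:[0,R]\to[0,1]$ there are a network and a $\delta\in(0,\frac12]$ with these properties.
\begin{enumerate}
\item Every subsolution has output at most $(R+J)/2$.
\item Every $\delta$-solution with $J\leq R$ has output within $\rho/20$ of $1+\rho\psi(J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a tame module of gain $2$, with response $A$ and constant $B$, and put $R=4B+1$. Choose $K_2$ and then $\rho\leq1/(100K_2)$ so that the response is valid, and $\abs{A(s)-2s}\leq K_2s^2$, for $\abs s\leq2\rho$. We claim that for all $L$,
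\begin{equation}
\label{eq:amplify}
\abs{A^L(2^{-L}t)-t}\leq\rho/50\qquad\text{whenever }\abs t\leq3\rho/2.
\end{equation}
Put $t_j=2^{L-j}A^j(2^{-L}t)$. While $\abs{t_j}\leq2\rho$ we have $\abs{t_{j+1}-t_j}\leq K_22^{j-L-1}t_j^2$. These increments sum to at most $2K_2\rho^2\leq\rho/50$, so the claim follows by induction.

Next we build powers. From modules with responses $g_1$ and $g_2$ we get one with response $\frac12\big(g_1(s/2)+g_2(s/2)\big)$, by attenuating the input twice in parallel and averaging the outputs. This is allowed in case (A) too. Let $g$ be curved and let $g_2$ have gain $-g'(0)/2$. The choices $g_1(s)=g(s)/2$ and $g_1(s)=g(s/2)$ both give gain zero, and they give different second derivatives. So one of them is a curved module of gain zero. Composing it with itself gives, for each power of two $D\geq2$, a module with response $c_Ds^D+O(s^{D+1})$, where $c_D\neq0$.

The polynomials $(J-i)^D$ for $0\leq i\leq D$ span those of degree at most $D$. By the Weierstrass theorem there are such a $D$ and rationals $b_i$ with
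\[
\Big\lvert\frac{c_D}{D+1}\sum_{i=0}^Db_i(J-i)^D-\rho\psi(J)\Big\rvert\leq\frac\rho{100}\qquad\text{on }[0,R].
\]
For a large integer $l$, form the variables $1+2^{-l}(J-i)$. Their coefficients are nonnegative, and those of $J$ sum to at most $1$. Pass the $i$th through the $D$th power module and then through a module of gain $b_i$, and average the results. In any solution with $J\leq R$ the average is $1+2^{-lD}t$, with $\abs{t-\rho\psi(J)}\leq\rho/50$. Finish with $L=lD$ copies of the tame module. By \eqref{eq:amplify} the output is within $\rho/25$ of $1+\rho\psi(J)$.

In a subsolution the average is at most $B'(1+J)$, with $B'$ independent of $l$. The output is then at most $2B+2^{-L}B'(1+J)$, which gives the first property for large $l$. Fix such an $l$. The $\frac12$-solutions with $J\leq R$ form a compact set, and any limit of $\delta$-solutions with $\delta\to0$ is a solution. This gives the second property.
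\end{proof}

\subsection{From networks to games}
\begin{lemma}
\label{lem:rest}
From a \textsc{Pure-Circuit} instance with $N$ nodes one can compute in polynomial time a number $k$, a challenge $w$ on $k$ strategies, and a rational $\tau>0$, with $\sum_iw_i$ and $1/\tau$ polynomial in $N$. From any rational $x\in\Delta$ with $\norm{V(x)}_\infty\leq\tau$, a solution of the instance can be recovered in polynomial time.
\end{lemma}

\begin{proof}
\emph{The closed system.} Give each node $v$ a network from Lemma~\ref{lem:universal}, with output $J_v$. Its input $J$ and its function $\psi$ are as follows, where $\omega=(J-1)/\rho$ and $\psi$ is interpolated linearly.
\begin{itemize}
\item If $v$ is the output of a \textsc{nor} gate with inputs $v'$ and $v''$, take $J=(J_{v'}+J_{v''})/2$. Let $\psi=1$ for $\omega\leq0.1$ and $\psi=0$ for $\omega\geq0.4$.
\item If $v$ is an output of a \textsc{purify} gate with input $v'$, take $J=(J_{v'}+1)/2$. For the first output let $\psi=0$ for $\omega\leq0.1$ and $\psi=1$ for $\omega\geq0.25$. For the second let $\psi=0$ for $\omega\leq0.25$ and $\psi=1$ for $\omega\geq0.4$.
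\end{itemize}
Only three networks occur, so they have constant size and a common constant $\delta$. In case (A) the coefficients of each variable still sum to at most $1$.

In a subsolution of the whole system, $M=\max_vJ_v$ satisfies $M\leq(R+\max(M,1))/2$. So all inputs lie in $[0,R]$, and all variables are bounded by a constant $R'$. In a $\delta$-solution, each $z_v=(J_v-1)/\rho$ is therefore within $0.05$ of the value of its function $\psi$. Assign $0$ to $v$ if $z_v\leq0.1$, assign $1$ if $z_v\geq0.9$, and assign $\bot$ otherwise.

At a \textsc{nor} gate, two inputs $0$ give $\omega\leq0.1$, and one input $1$ gives $\omega\geq0.425$. At a \textsc{purify} gate, the inputs $0$ and $1$ give $\omega\leq0.05$ and $\omega\geq0.45$, and for every $\omega$ one of the two functions equals $0$ or $1$. So the assignment solves the instance. It remains to make approximate rest points yield $\delta$-solutions.

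\medskip
\emph{Embedding in case (A).} Let $\theta=\theta_0/N^2$, where $\theta_0$ is a small rational constant. The strategies are the set $S$ of variables and one extra strategy $0$. We read the variables from $x$ by $y_a=x_a/\theta$. Write the inflows as $I_a=\beta_a+\sum_b\beta_{ab}y_b$. The challenge puts weight $\theta\beta_a$ on the swap $0\to a$, weight $\beta_{ab}$ on $b\to a$, and weight $1-\sum_a\beta_{ab}$ on $b\to0$. For each reactor it puts weight $\eta\theta^{1-d}$ on the corresponding instance of the selected rule. Then $V=W$, and
\[
V_a(x)/\theta=I_a+\eta U_a(y)-y_a-\beta_a(1-x_0)\qquad(a\in S).
\]
Here $U$ is evaluated on the block of $a$, and that term is absent outside reactors.

Take $\tau=\theta\delta/2$, decreasing $\delta$ to a rational if necessary. If $\norm{V(x)}_\infty\leq\tau$ then $y$ is a subsolution, so $1-x_0\leq\abs S\theta R'$. For small $\theta_0$ this makes every $\beta_a(1-x_0)$ at most $\delta/2$, and $y$ is a $\delta$-solution.

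\medskip
\emph{Embedding in cases (B) and (C).} Take $\theta$ of the same form and again let $y_a=x_a/\theta$. In case (C), let $L$ be least with $\Lambda^{-L}\leq\theta$. Replace each inverter $y=G(y_b)$ by the $L$ reactors \eqref{eq:chain} with $\lambda=0$, followed by the equation $y=s_L$, where
\[
s_0=1+c\Lambda^{-L}(1-y_b)=(1+c\Lambda^{-L})\,\one\cdot x-\frac{c\Lambda^{-L}}{\theta}\,x_b.
\]
The right side is a linear form in $x$ with nonnegative coefficients. (Obtaining negation from a fixed total is a device of Berkowitz \cite{berkowitz} for monotone circuits.) Let $S$ be the resulting set of variables. Since $L=O(\log(1/\theta))$, a small $\theta_0$ makes $\abs S\theta$ as small as we like, uniformly in $N$. By Lemma~\ref{lem:inverter}(2) it also gives $\abs{f^L(s_0)-G(y_b)}\leq\delta/2$.

The strategies are $S$, an extra strategy $0$, and a set $H$ with one strategy for each label of some rule that redraws. Write constants as multiples of $\one\cdot x$, so that every inflow $I_a$ is a linear form in $x$ with nonnegative coefficients. For a number $\xi\in(0,1)$ chosen below, put
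\[
F_0(x)=\xi\,\one\cdot x,\qquad F_a(x)=\theta I_a-x_a+\eta\theta^{1-d}U_a(x)\quad(a\in S).
\]
Omitting the reactor terms leaves linear forms $\sum_bM_{ab}x_b$, with $M_{ab}\geq0$ for $a\neq b$. Let $\gamma=\max_b\sum_a\abs{M_{ab}}$. The challenge consists of:
\begin{itemize}
\item the swaps $b\to a$ with weight $M_{ab}$, for $a\in S\cup\{0\}$ and all $b\neq a$;
\item a swap from each $b\in S\cup\{0\}$ to a fixed element of $H$, with weight $\gamma-\sum_aM_{ab}$;
\item the selected rule on each reactor, with weight $\eta\theta^{1-d}$;
\item the redrawing rule on $H$ with weight $w'$, and all swaps within $H$ with weight $w''$.
\end{itemize}
For $a\in S\cup\{0\}$ this gives $W_a=F_a-\gamma x_a$. Hence
\begin{equation}
\label{eq:lambda}
V_a=F_a-\lambda x_a,\qquad\text{where }\lambda:=\gamma+\one\cdot W(x).
\end{equation}

Suppose $\norm{V(x)}_\infty\leq\tau<\xi$. The case $a=0$ of \eqref{eq:lambda} gives $0<\lambda x_0\leq2\xi$. In particular $\lambda>0$, so $-\one\cdot W(x)<\gamma$. This polynomial has nonnegative coefficients, and it contains a monomial in the coordinates of $H$ whose coefficient is a positive constant times $w'$. So a polynomially large $w'$ forces $x_h\leq1/(8\abs H)$ for some $h\in H$. For this $h$,
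\[
1\geq V_h\geq W_h\geq w''\Big(\sum_{b\in H}x_b-\abs Hx_h\Big)-Kw'-\gamma.
\]
Taking $w''=8(1+Kw'+\gamma)$ gives $\sum_{b\in H}x_b\leq\frac14$.

By \eqref{eq:lambda}, $y$ satisfies each equation up to $\tau/\theta$ after its left side is multiplied by $1+\lambda$. In case (B) let $\delta'=\delta$. In case (C) choose an inverse polynomial $\delta'$ with $(K_1^L+1)\delta'\leq\delta/2$. We require $\tau/\theta\leq\delta'/2$. By Lemma~\ref{lem:inverter}(2) and~(3), each $s_j$ and each inverter output is at most $2$. Thus the original variables form a subsolution. So all variables in $S$ are bounded by a constant $R''$, and $\sum_{a\in S}x_a\leq\abs S\theta R''\leq\frac14$.

It follows that $x_0\geq\frac12$ and $\lambda\leq4\xi$. Choose an inverse polynomial $\xi$ with $4\xi R''\leq\delta'/2$. Then $y$ satisfies each equation up to $\delta'$ without the factor $1+\lambda$. In case (C), Lemma~\ref{lem:inverter}(3) with $\lambda=0$ shows that each inverter equation holds up to $\delta$. So the original variables form a $\delta$-solution.
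\end{proof}

\begin{theorem}
Part 2 of the Dichotomy Theorem holds.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:nash}, the problem reduces to finding a symmetric approximate Nash equilibrium, which is in PPAD. For hardness we use the challenge itself as the utility, as in \cite{hk,evi}.

Take the challenge of Lemma~\ref{lem:rest} and let $Y=\sum_iw_i$. Each $V_a$ is a polynomial of degree at most $m+1\leq n-1$, and the absolute values of its coefficients sum to at most $K_3Y$ for an integer constant $K_3$. A monomial $x_{b_1}\cdots x_{b_j}$ is the probability that $j$ distinct opponents, selected in random order, play $b_1,\ldots,b_j$. Therefore
\[
u(x)=\frac12\one+\frac{V(x)}{2K_3Y}
\]
is the expected utility of a symmetric $n$-player game with utilities in $[0,1]$. For fixed $n$ its table can be computed in polynomial time.

Let $\mu$ be an $\epsilon$-equilibrium for $\rules$, with $\epsilon\leq\tau^2/(2K_3Y^2)$. Add its inequalities with the weights $w_i$. Since $\one\cdot V=0$ on $\Delta$,
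\[
\frac{\expect_\mu\norm{V(x)}_2^2}{2K_3Y}=\expect_\mu[V(x)\cdot u(x)]\leq Y\epsilon.
\]
So some listed point has $\norm{V(x)}_2\leq\tau$. Lemma~\ref{lem:rest} and Theorem~\ref{thm:pure} complete the proof.
\end{proof}

A learning algorithm as in Theorem~\ref{thm:easy}(2), even one allowed polynomially many rounds, would compute $\epsilon$-equilibria by playing against itself. So unless $\mathrm{PPAD}=\mathrm{FP}$, the same two conditions characterize the sets of rules against which a deterministic polynomial time learner can control its regret.

\section{Conclusion}
\label{sec:conclusion}
Hart and Schmeidler's reply to a challenge is the stationary distribution of a Markov chain. Markov chains are nonexpansive both in total variation and in Thompson's metric. Each of these properties extends to a class of nonlinear rules of every order, and on each class the minimax method remains efficient. Once a finite set of rules containing the swap leaves both classes, its rest points can encode any instance of \textsc{Pure-Circuit}. This applies in particular to the full system of constraints of any order $m\geq2$.

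Several questions remain. Our hard games have at least $m+2$ players, and we do not know whether the same classification holds for bimatrix games. Our algorithms are polynomial in $1/\epsilon$, and a running time polynomial in $\log(1/\epsilon)$ may call for a finer classification. Finally, one could allow a single rule to combine patterns of different orders, or to test whether two unnamed recommendations coincide. The drift is then no longer a homogeneous polynomial in boundedly many variables, and further tractable classes may appear.

\end{document}
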